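# A One-Barrier Proof of Uniform Path Approximation for Dissipative Neural SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural stochastic differential equation (SDE) whose coefficients are accurate on compact sets should also be accurate along its paths. Anonymous (2026) proves this for partially dissipative models, uniformly over moment-bounded initial laws. That proof follows the usual two stages: confine the paths, then estimate their distance while they are confined. We give a proof in one stage. Adding a small multiple of the target's Lyapunov function to the squared distance, with suitable time weights, produces a barrier for the coupled pair. Its drift is strictly negative on a bounded region and stays negative when the coefficients change slightly. One application each of Itô's formula and Fatou's lemma then gives the full theorem. The proof uses no dissipativity of the learned models and yields an explicit coefficient tolerance.

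## 1 Introduction

### 1.1 Background and Contributions

Neural SDEs model stochastic dynamics through a learned drift and diffusion. Approximation theorems for neural networks typically control these functions on compact sets, which a diffusion may leave. Passing from coefficients to paths therefore needs a further argument. Kwossek et al. (2025) supply one under a global linear-growth constraint. Anonymous (2026), called the source paper below, supplies one under a partial Foster–Lyapunov condition. This is its Theorem 3.6, which we take as its main theorem.

The proof in the source paper has two stages. The first bounds the probability that either process leaves a compact set, using Itô's formula and Grönwall's inequality. The second bounds the expected squared maximal error before that exit, using the Cauchy–Schwarz and Doob inequalities, the Itô isometry, and Grönwall's inequality again. A decomposition of the failure event joins the two bounds.

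This work makes two contributions: (1) we prove the theorem at full strength from a single test function, with no containment lemma, no estimate of the expected maximal error, no Grönwall inequality, and no decomposition of events; (2) we read off from the same proof an explicit tolerance that is valid for unconstrained learned models. For completeness, we also record a condensed proof of the source paper's other theorem, on structural projection.

### 1.2 Related Work

Continuous dependence on the coefficients is classical, and the two-stage argument remains in current use. Yamazaki (2026, Appendix A) combines a stopped maximal estimate with moment bounds for both processes. Di Persio et al. (2026) prove the stopped estimate for neural models by the Doob–Grönwall method. The shortest earlier route known to us replaces those inequalities by exponential discounting. It comes from the theory of monotone equations (Krylov, 1990; Prévôt & Röckner, 2007, Chapter 3), and Hutzenthaler & Jentzen (2014, Proposition 1.1 and Theorem 1.2) give general perturbation estimates of this kind. Containment is then supplied separately by the Lyapunov argument of Khasminskii (2012), as in Gyöngy & Krylov (2021, Lemma 2.2).

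The closest idea to ours is the stochastic simulation function of Julius & Pappas (2009), a nonnegative supermartingale that dominates the squared distance between two systems; see also Zamani et al. (2015). The resulting probability bound is of the type developed by Kushner (1967). Those two papers derive error bounds from such a function and construct it for linear classes of systems.

We borrow three further devices. Stopping when an approximation first departs from its target is familiar from Euler schemes and fluid limits (Gyöngy, 1998; Darling & Norris, 2008). Adding a small coercive penalty to a squared distance, to gain compactness and strictness, is standard in comparison proofs for viscosity solutions (Crandall et al., 1992). The robustness of strict Lyapunov inequalities is a basic principle of control theory; see Moldenhauer et al. (2026) for a recent stochastic treatment. Our contribution is the particular barrier that combines these devices and merges the two stages.

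## 2 Preliminaries

Fix $T>0$. The target, indexed by $\star$, and the learned models, indexed by $n\ge1$, are:

$$dX^j_t=\mu_j(t,X^j_t)\,dt+\sigma_j(t,X^j_t)\,dB_t,\qquad X^j_0=\xi,\qquad j\in\{\star,1,2,\dots\}.\tag{1}$$

Here $X^j_t\in\mathbb R^d$, $B$ is an $m$-dimensional Brownian motion, and $\xi$ is independent of $B$ with law $\nu$. As in the source paper, every SDE is assumed to have a pathwise-unique, non-explosive strong solution for the initial laws considered. Using the same $\xi$ and $B$ for all $j$ gives the *synchronous coupling*, with probability $\mathbb P_\nu$ and expectation $\mathbb E_\nu$. The generators are:

$$\mathcal L^j_tf=\langle\mu_j,\nabla f\rangle+\tfrac12\operatorname{tr}\big(\sigma_j\sigma_j^\top\nabla^2f\big).\tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A coefficient is *locally Lipschitz* if it is Lipschitz in $x$ on each bounded set, with a constant independent of $t\in[0,T]$.

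## 3 Methods

### 3.1 Path Approximation under Partial Dissipativity

We first recall the hypotheses of the source paper. Let $M$ be a diagonal matrix with entries in $\{0,1\}$.

**Definition 3.1** (Partial dissipativity)**.** Let $c_1>0$ and $c_2\ge0$. Let $V\in C^2(\mathbb R^d;[0,\infty))$ depend only on $Mx$ and tend to infinity with $\|Mx\|$. Model $j$ is $(M,V,c_1,c_2)$-partially dissipative if, on $[0,T]\times\mathbb R^d$:

$$\mathcal L^j_tV\le-c_1V+c_2.\tag{3}$$

The source paper writes this condition with $M\mu_j$ and $M\sigma_j$. The two forms agree because $\nabla V=M\nabla V$ and $\nabla^2V=M(\nabla^2V)M$.

**Assumption 3.2** (Growth of the remaining coordinates)**.** There are constants $a_0,a_1,a_2\ge0$ and a function $U\in C^2(\mathbb R^d;[0,\infty))$, depending only on $(I-M)x$ and tending to infinity with $\|(I-M)x\|$, such that on $[0,T]\times\mathbb R^d$:

$$\mathcal L^j_tU\le a_0+a_1V+a_2U.\tag{4}$$

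Put $W:=V+U$ and $K_R:=\{x:W(x)\le R\}$. For $0\le m_0<\infty$, let $\mathcal P_{m_0}(W)$ be the set of probability laws $\nu$ with $\int W\,d\nu\le m_0$.

**Theorem 3.3** (Uniform Path Approximation; Anonymous, 2026, Theorem 3.6)**.** *Suppose that the target is partially dissipative, satisfies Assumption 3.2, and has locally Lipschitz coefficients. Suppose that, for every $R<\infty$:*

$$\sup_{[0,T]\times K_R}\max\big\{\|\mu_n-\mu_\star\|,\ \|\sigma_n-\sigma_\star\|\big\}\longrightarrow0.\tag{5}$$

*Then, under the synchronous coupling, for every $m_0<\infty$ and $\epsilon>0$:*

$$\sup_{\nu\in\mathcal P_{m_0}(W)}\mathbb P_\nu\Big(\sup_{0\le t\le T}\|X^n_t-X^\star_t\|>\epsilon\Big)\longrightarrow0.\tag{6}$$

Appendix A.1 contains the proof. The original statement also requires every learned model to satisfy equations 3 and 4 with common constants. We do not need that hypothesis, so Theorem 3.3 contains the original.

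### 3.2 A Barrier for the Coupled Pair

Write $x$ for the target state and $y$ for the learned state. The proof uses the single function:

$$\Phi(t,x,y):=e^{\lambda(T-t)}\|y-x\|^2+\eta\,e^{a(T-t)}\big(1+W(x)\big),\tag{7}$$

where $\eta>0$ is small. The second term has three roles. It makes the region $\{\Phi<\epsilon^2\}$ bounded in both $x$ and $y$, so local hypotheses suffice. Its drift is at most $-\eta$, which absorbs the coefficient error. It is also the only term present at time zero, so the initial law enters only through $\int W\,d\nu$.

The two rates are kept separate for a reason. As $\eta$ decreases, the region grows, and $\lambda$ may grow with it arbitrarily fast. However, $e^{\lambda T}$ multiplies a distance that is initially zero, while $a$ does not depend on $\eta$. The initial mean of $\Phi$ is therefore of order $\eta$.

Since $\Phi$ is built from the target alone, it serves for all nearby models at once:

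**Corollary 3.4** (Explicit Tolerance for Unconstrained Models)**.** *Let the target be as in Theorem 3.3, let $\epsilon>0$ and $p\in(0,1)$, and set $a:=1+c_2+a_0+a_1+a_2$ and $R:=e^{aT}(1+m_0)/p$. Let $K$ be the closed $\epsilon$-neighborhood of $K_R$, and let $L$ be a Lipschitz constant for $\mu_\star$ and $\sigma_\star$ on $K$. Suppose that the drift and diffusion of a learned model each differ from those of the target on $[0,T]\times K$ by at most:*

$$\delta:=\frac{\epsilon}{2\sqrt R}\,e^{-(1+4L^2)T/2}.\tag{8}$$

*Then the left-hand side of equation 6 is at most $p$ for that model.*

Appendix A.2 contains the proof.

### 3.3 Structural Projection

The source paper's other theorem concerns a fixed point $(t,x)$. There, its drift constraint reads $\langle g,\mu\rangle\le c$, where $g:=M\nabla V(x)$, $c:=-c_1V(x)+c_2-q(t,x)$, and $q$ is the chosen compensation for the diffusion. The projected drift is:

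$$\mu_{\rm str}:=\mu_{\rm free}-\kappa g,\qquad \kappa:=\frac{\max\{\langle g,\mu_{\rm free}\rangle-c,\,0\}}{\|g\|^2},\tag{9}$$

with $\kappa:=0$ when $g=0$. The free and projected models share a diffusion $\sigma$. For a weight $\gamma>0$ and $j\in\{{\rm free},{\rm str}\}$, define:

$$E_j:=\sup\Big\{\big|(\mathcal L^j_t-\mathcal L^\star_t)f(x)\big|:\ f\in C^2,\ \|\nabla f(x)\|^2+\gamma\|\nabla^2f(x)\|^2\le1\Big\}.\tag{10}$$

**Theorem 3.5** (No-Regret of Projection; Anonymous, 2026, Theorem 3.4)**.** *If $\langle g,\mu_\star\rangle\le c$, then:*

$$E_{\rm str}^2+\|\mu_{\rm str}-\mu_{\rm free}\|^2\le E_{\rm free}^2.\tag{11}$$

Appendix A.3 contains the proof. It condenses the original argument, whose projection step follows Min & Azizan (2024), and we claim no new idea for it.

## 4 Comparison with Existing Proofs

Table 1 lists the steps in three proofs of the path approximation theorem. The middle column is the proof obtained by combining the discounted perturbation estimate and the containment bound cited in Section 1.2, with the proofs of both counted.

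| Step | Source paper, Appendix A.8 | Discounting and containment | Appendix A.1 |
|---|---|---|---|
| Separate stochastic estimates | 2 | 2 | 1 |
| Preliminary bound on exit probabilities | yes | yes | no |
| Decomposition of the failure event | yes | yes | no |
| Doob's inequality and Itô isometry | yes | no | no |
| Uses of Grönwall's inequality | 2 | 0 | 0 |
| Lyapunov condition on learned models | used | avoidable | not used |

Table 1: Steps used to prove uniform path approximation.

Discounting already removes the Doob and Grönwall inequalities, and that saving is due to the earlier work. The further saving is in the first three rows. In the two-stage proofs, leaving the compact set and separating by $\epsilon$ are different failures, each with its own estimate. Here both force $\Phi$ to reach the level $\epsilon^2$, and one inequality covers them. No step is delegated to a cited stability, compactness, or moment theorem.

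## 5 Conclusions, Limitations, and Future Work

Uniform path approximation follows from one strict differential inequality on a bounded set. The proof also shows that this finite-horizon guarantee needs Lyapunov control of the target only, so it applies equally to constrained and unconstrained Neural SDEs.

Some limitations remain. First, the ingredients are classical, and the gain over the discounted route is smaller than the gain over the source paper's proof. Second, the tolerance in equation 8 uses a worst-case Lipschitz constant and can be very small. Third, as in the original theorem, the coefficient convergence in equation 5 is a hypothesis, and we do not construct constrained networks that achieve it. A natural next question is whether a barrier that does use dissipativity of the learned model can quantify its benefit over long horizons.

## References

Anonymous. Dissipative Neural SDEs for Robust Dynamical Learning. Submission to ICLR 2027, under double-blind review, 2026.

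M. G. Crandall, H. Ishii, and P.-L. Lions. User's Guide to Viscosity Solutions of Second Order Partial Differential Equations. *Bulletin of the American Mathematical Society*, 27(1):1–67, 1992.

R. W. R. Darling and J. R. Norris. Differential Equation Approximations for Markov Chains. *Probability Surveys*, 5:37–79, 2008.

L. Di Persio, M. Ehrhardt, and Y. Outaleb. Stochastic Port-Hamiltonian Neural Networks: Universal Approximation with Passivity Guarantees. *arXiv:2603.10078*, 2026.

I. Gyöngy. A Note on Euler's Approximations. *Potential Analysis*, 8:205–216, 1998.

I. Gyöngy and N. V. Krylov. Existence of Strong Solutions for Itô's Stochastic Equations via Approximations. Revisited. *arXiv:2107.14384*, 2021.

M. Hutzenthaler and A. Jentzen. On a Perturbation Theory and on Strong Convergence Rates for Stochastic Ordinary and Partial Differential Equations with Non-globally Monotone Coefficients. *arXiv:1401.0295*, 2014.

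A. A. Julius and G. J. Pappas. Approximations of Stochastic Hybrid Systems. *IEEE Transactions on Automatic Control*, 54(6):1193–1203, 2009.

R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2nd edition, 2012.

N. V. Krylov. A Simple Proof of the Existence of a Solution to the Itô Equation with Monotone Coefficients. *Theory of Probability and its Applications*, 35(3):583–587, 1990.

H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

A. P. Kwossek, D. J. Prömel, and J. Teichmann. Universal Approximation Property of Neural Stochastic Differential Equations. *arXiv:2503.16696*, 2025.

Y. Min and N. Azizan. HardNet: Hard-Constrained Neural Networks with Universal Approximation Guarantees. *arXiv:2410.10807*, 2024.

R. H. Moldenhauer, D. Nešić, M. Granzotto, R. Postoyan, and A. R. Teel. On Robustness, Input-to-State Stability and Backstepping for Stochastic Differential Equations. *arXiv:2607.09127*, 2026.

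C. Prévôt and M. Röckner. *A Concise Course on Stochastic Partial Differential Equations*. Springer, 2007.

K. Yamazaki. A Norm Equivalence Result for Stochastic Differential Equations with Locally Lipschitz Coefficients. *arXiv:2601.08294*, 2026.

M. Zamani, M. Rungger, and P. Mohajerin Esfahani. Approximations of Stochastic Hybrid Systems: A Compositional Approach. *arXiv:1508.06496*, 2015.

## A Method Appendix

### A.1 Proof of Theorem 3.3

Put $H:=1+W$ and $a:=1+c_2+a_0+a_1+a_2$. Adding equations 3 and 4 gives $\mathcal L^\star_tH\le(a-1)H\le aH-1$. Also, $H(x)\to\infty$ as $\|x\|\to\infty$, because $\|x\|^2=\|Mx\|^2+\|(I-M)x\|^2$. For fixed $\epsilon,\eta>0$, the open set

$$D:=\big\{(x,y):\ \|y-x\|^2+\eta H(x)<\epsilon^2\big\}\tag{12}$$

is therefore bounded, and lies in $K_R\times K_R$ for some $R$.

Write $z:=y-x$, $b_n:=\mu_n(t,y)-\mu_\star(t,x)$, and $s_n:=\sigma_n(t,y)-\sigma_\star(t,x)$. By local Lipschitz continuity and equation 5, there are $L<\infty$ and $\delta_n\to0$ such that $\|b_n\|,\|s_n\|\le L\|z\|+\delta_n$ on $[0,T]\times D$. On this set, with $\lambda:=1+4L^2$:

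$$2\langle z,b_n\rangle+\|s_n\|^2\le\|z\|^2+\|b_n\|^2+\|s_n\|^2\le\lambda\|z\|^2+4\delta_n^2.\tag{13}$$

Let $\nu\in\mathcal P_{m_0}(W)$, and let $\tau$ be the first time that $(X^\star_t,X^n_t)\notin D$, capped at $T$. Apply Itô's formula to:

$$\Phi_t:=e^{\lambda(T-t)}\|X^n_t-X^\star_t\|^2+\eta\,e^{a(T-t)}H(X^\star_t).\tag{14}$$

For $t<\tau$, its drift, evaluated at $(x,y)=(X^\star_t,X^n_t)$, is:

$$e^{\lambda(T-t)}\big(2\langle z,b_n\rangle+\|s_n\|^2-\lambda\|z\|^2\big)+\eta\,e^{a(T-t)}\big(\mathcal L^\star_tH-aH\big)(x)\ \le\ 4e^{\lambda T}\delta_n^2-\eta.\tag{15}$$

The right-hand side is nonpositive for all $n\ge n_0$, where $n_0$ does not depend on $\nu$. For such $n$, we have $0\le\Phi_{t\wedge\tau}\le\Phi_0+N_t$, where $N$ is a continuous local martingale with $N_0=0$. Taking expectations along a localizing sequence for $N$ and applying Fatou's lemma gives $\mathbb E_\nu\Phi_\tau\le\mathbb E_\nu\Phi_0$.

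If the paths separate by more than $\epsilon$ on $[0,T]$, then the pair is outside the open set $D$ at time $\tau$, possibly with $\tau=0$. Both exponentials in equation 14 are at least one, so $\Phi_\tau\ge\epsilon^2$ on this event. Since $X^n_0=X^\star_0$, it follows that for all $n\ge n_0$ and all $\nu\in\mathcal P_{m_0}(W)$:

$$\epsilon^2\,\mathbb P_\nu\Big(\sup_{0\le t\le T}\|X^n_t-X^\star_t\|>\epsilon\Big)\le\mathbb E_\nu\Phi_\tau\le\mathbb E_\nu\Phi_0\le\eta\,e^{aT}(1+m_0).\tag{16}$$

As $\eta>0$ is arbitrary and $a$ does not depend on it, equation 6 follows. $\square$

### A.2 Proof of Corollary 3.4

Take $\eta:=\epsilon^2/R$ in Appendix A.1, with $R$ as in the corollary. If $(x,y)\in D$, then $H(x)<R$ and $\|y-x\|<\epsilon$, so $D\subseteq K\times K$. Hence equation 13 holds with the given $L$ and with $\delta$ in place of $\delta_n$. By equation 8, $4e^{\lambda T}\delta^2=\eta$, so the drift in equation 15 is nonpositive. Equation 16 then bounds the probability by $e^{aT}(1+m_0)/R=p$. $\square$

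### A.3 Proof of Theorem 3.5

Quadratic polynomials realize every gradient and every symmetric Hessian at $x$. Thus $E_j$ is the norm of a linear functional of the Euclidean variable $(\nabla f(x),\sqrt\gamma\,\nabla^2f(x))$, and equation 2 gives:

$$E_j^2=\|\mu_j-\mu_\star\|^2+\frac1{4\gamma}\big\|\sigma\sigma^\top-\sigma_\star\sigma_\star^\top\big\|^2.\tag{17}$$

The last term is the same for both models. Substituting $\mu_{\rm free}=\mu_{\rm str}+\kappa g$ yields:

$$E_{\rm free}^2-E_{\rm str}^2-\|\mu_{\rm str}-\mu_{\rm free}\|^2=2\kappa\,\langle g,\mu_{\rm str}-\mu_\star\rangle.\tag{18}$$

This vanishes if $\kappa=0$. If $\kappa>0$, then $\langle g,\mu_{\rm str}\rangle=c\ge\langle g,\mu_\star\rangle$, so it is nonnegative. $\square$
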